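\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\lst}{\mathsf{list}}
\newcommand{\mov}{\mathsf{move}}
\newcommand{\Draw}{\mathrm{Draw}}
\newcommand{\Play}{\mathrm{Play}}

\title{Time Bounds for Approximating Distances\\ between Composed Probabilistic Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracol, Desharnais and Zhioua showed that the $\epsilon$-bisimulation distance between Probabilistic Automata (PA) is computable in polynomial time and is not expanded by parallel composition. These results suggest a way to compare two systems of $k$ components: cut them into groups, and compute the distance exactly inside each group. We prove that this method has the optimal time exponent.

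We consider input-enabled components with $n$ states, which read a common input and otherwise act privately. Fix $k$ and $C\geq1$. On sparse components (bounded degree, probabilities of $O(\log n)$ bits), grouping approximates the distance within a factor $C$ in time $n^{2\lceil k/\lfloor C\rfloor\rceil}$, up to logarithmic factors. No deterministic algorithm on a word RAM achieves a smaller exponent, even for deterministic PAs. The lower bound needs no complexity assumption. We also find the exact exponent for separating distance at most $\alpha$ from distance greater than $\beta$, for all rationals $0<\alpha\leq\beta<1$.

When $k$ is part of the input, no deterministic polynomial-time algorithm achieves a factor $o(k)$, and a factor $k^{1-\eta}$ is EXPTIME-hard for every fixed $\eta>0$. Exact bisimilarity of the same systems can be checked one component at a time.
\end{abstract}

\section{Introduction}

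Concurrent systems are usually given as compositions of small components, and their state spaces are too large to be built. A behavioural distance is useful for such systems only if it can be estimated from their parts. For Probabilistic Automata (PA)~\cite{SL94}, Tracol, Desharnais and Zhioua~\cite{TDZ11} studied the distance $d$ given by the least $\epsilon$ for which two states are $\epsilon$-bisimilar, extending~\cite{DLT08}. They gave a polynomial-time algorithm for $d$ and proved that parallel composition is non-expansive.

Together, these two results offer a trade between time and accuracy. To compare $\cS_1\|\cdots\|\cS_k$ with $\cT_1\|\cdots\|\cT_k$, cut the indices into $g$ groups, build the two products for each group, and compute their distance. The sum of the $g$ results bounds the distance from above. If the components are input-enabled and share only their inputs, the largest of them bounds it from below. One thus loses a factor $g$, and builds products of only $\lceil k/g\rceil$ automata. The method discards all information about how different groups behave together, so one may hope to do much better.

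We show that its exponent cannot be improved at any constant accuracy. For fixed $k$ and sparse components with $n$ states, the deterministic time needed for a factor $C$ has exponent exactly
\[
2\,\bigl\lceil k/\lfloor C\rfloor\bigr\rceil .
\]
In particular, every factor below $2$ has the same exponent as exact computation on the full products. The exponent for separating $d\leq\alpha$ from $d>\beta$ is $2\lceil k/g\rceil$, where $g$ is the largest integer with $1-(1-\alpha)^g\leq\beta$. The lower bounds are unconditional and hold on a word RAM. They use deterministic PAs with four shared actions and one private action per component.

When $k$ is not fixed, grouping gives a factor $\lceil k/r\rceil$ in polynomial time for each constant $r$. We deduce that no deterministic polynomial-time algorithm gives a factor $o(k)$. We also show that it is EXPTIME-hard to separate $d\leq k^{\eta-1}$ from $d>1/2$. The known hardness of equivalence checking for composed systems~\cite{LS00,Sawa03} does not explain this, since in our setting two systems are bisimilar exactly when their components are.

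The proof has two parts. The first turns a RAM computation of length $2^\ell$ into a game on a tape of $\ell+O(\log\ell)$ bits. It adapts the simulation of RAMs by cyclic circuits of Heath, Kolesnikov and Ostrovsky~\cite{HKO23} and Heath~\cite{Heath23}. The second part is our main construction. It spreads the tape over the $2r$ automata of $r$ components, for every choice of these components, and turns the winner of the game into a gap in the distance. This gap is arbitrarily close to the loss incurred by groups of size $r-1$. Related results are discussed in Section~\ref{s:comparison}.

\section{Probabilistic Automata and Composed Systems}

This section recalls the distance and proves the upper bound. We write $[k]=\{1,\dots,k\}$.

\begin{definition}[PA]
A PA $\cS$ has a finite set of states $S$, an initial state, a finite set of actions, and finitely many transitions $x\xrightarrow{a}\mu$, where $\mu$ is a sub-distribution on $S$ with rational values. It is \emph{deterministic} if each state has at most one transition for each action.
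\end{definition}

\begin{definition}[$\epsilon$-bisimulation and distance~\cite{TDZ11}]
Let $R\subseteq S\times T$, and write $R(E)$ for the image of $E\subseteq S$. We write $\mu\,\mathcal L^\epsilon(R)\,\nu$ if $\mu(E)\leq\nu(R(E))+\epsilon$ for all $E\subseteq S$. The relation $R$ is an \emph{$\epsilon$-simulation} if $xRy$ and $x\xrightarrow{a}\mu$ imply $y\xrightarrow{a}\nu$ for some $\nu$ with $\mu\,\mathcal L^\epsilon(R)\,\nu$. It is an \emph{$\epsilon$-bisimulation} if $R$ and $R^{-1}$ are both $\epsilon$-simulations. The distance $d(\cS,\cT)$ is the least $\epsilon\in[0,1]$ for which an $\epsilon$-bisimulation relates the initial states, and is $1$ if there is no such $\epsilon$.
\end{definition}

The minimum exists because the automata are finite. Passing to $R\cup R^{-1}$ gives the formulation of~\cite{TDZ11} with symmetric relations. We use the following part of~\cite[Prop.~2]{TDZ11}: $\mu\,\mathcal L^\epsilon(R)\,\nu$ holds if and only if there is a \emph{weight function} of total mass at least $\mu(S)-\epsilon$. A weight function is a non-negative function on $R$ whose marginals are bounded by $\mu$ and $\nu$.

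\begin{definition}[$k$-system]
A \emph{$k$-system} consists of PAs $\cS_i,\cT_i$ for $i\in[k]$. Both automata of component $i$ have the action set $\Sigma\cup P_i$, where the set $\Sigma$ of shared inputs and the sets $P_1,\dots,P_k$ of private actions are pairwise disjoint. All automata are \emph{input-enabled}: every state has a transition for every $a\in\Sigma$, and all these transitions have mass $1$.

For a non-empty $I\subseteq[k]$, let $\cS_I$ be the parallel composition of the $\cS_i$ with $i\in I$, as in~\cite{TDZ11}. On a shared input all automata move and their distributions are multiplied. On a private action only its owner moves. Define $\cT_I$ likewise, and put $d_I=d(\cS_I,\cT_I)$ and $d=d_{[k]}$.
\end{definition}

We let $n$ be the largest number of states of the $2k$ automata. Fix a constant $D\geq5$. A system is \emph{sparse} if each state has at most $D$ transitions, each transition has at most $D$ possible successors, and all probabilities are quotients of integers bounded by $n^D$.

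Time is measured on a deterministic word RAM with the usual instructions, whose word length is logarithmic in the time bound. An algorithm \emph{achieves the factor $C$} if it returns a number $\hat d$ with $\hat d\leq d\leq C\hat d$.

\subsection{The compositional estimate}

The second item below is the sharp form of non-expansiveness; see Gebler and Tini~\cite{GT13}. We include the short proof.

\begin{proposition}\label{p:comp}
In every $k$-system:
\begin{enumerate}
\item $d_I\leq d$ for every non-empty $I\subseteq[k]$.
\item If $I_1,\dots,I_g$ partition $[k]$, then $d\leq1-\prod_j(1-d_{I_j})$.
\end{enumerate}
\end{proposition}

\begin{proof}
For 1, assume $d<1$. Take a $d$-bisimulation relating the initial states, and project it onto the coordinates in $I$. Let $(x,y)$ be the projection of a related pair. A transition $x\xrightarrow{a}\mu$ extends to a transition $\mu\otimes\mu'$ of the whole system, where $\mu'$ has mass $1$. This is matched by some $\nu\otimes\nu'$, where $y\xrightarrow{a}\nu$ and $\nu'$ has mass $1$. Summing the weight function over the other coordinates gives a weight function of the same mass for $\mu$ and $\nu$. Transitions of $y$ are treated symmetrically.

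For 2, assume that every $d_{I_j}$ is less than $1$, and take the product of the corresponding bisimulations. A private action of group $j$ is matched inside that group, with error at most $d_{I_j}$. A shared input is matched in every group, and the product of the weight functions has mass at least $\prod_j(1-d_{I_j})$.
\end{proof}

\begin{example}
Let $\Sigma=\{a\}$, and let $\cS_i$ be a single state with an $a$-loop. Let $\cT_i$ count its inputs. On input number $\tau_i$ it moves with probability $p$ to a state that enables a private action, and otherwise to a copy of $\cS_i$. Then $d_{\{i\}}=p$. If the $\tau_i$ are distinct, then $d=p$. If they are equal, then $d=1-(1-p)^k$. So both bounds can be attained, and the value of $d$ depends on how many differences can be exposed at the same step.
\end{example}

\begin{center}
\begin{minipage}{0.86\textwidth}
\textbf{Algorithm $\mathcal G$}: estimation by groups\\
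\textbf{Input:} A $k$-system and an integer $g\geq1$.\\
\textbf{Output:} An estimate $\hat d$.\\
\textbf{Method:} Partition $[k]$ into at most $g$ groups of size at most $\lceil k/g\rceil$. Compute $d_I$ for each group $I$, and return the largest value.
\end{minipage}
\end{center}

\begin{proposition}\label{p:algo}
The output of Algorithm $\mathcal G$ satisfies $\hat d\leq d\leq1-(1-\hat d)^g\leq g\hat d$. For fixed $k$ and $g$, it runs on sparse systems in time $n^{2\lceil k/g\rceil}\,\poly(\log n)$.
\end{proposition}

\begin{proof}
The inequalities follow from Proposition~\ref{p:comp}. Let $r=\lceil k/g\rceil$. A group has at most $n^{2r}$ pairs of states, and the $\epsilon$-bisimulation condition at a pair involves a bounded number of successor pairs. For a given $\epsilon$, start from the full relation and delete pairs that violate the condition. Test a pair again only when one of its successor pairs has been deleted. This finds the largest $\epsilon$-bisimulation in $O(n^{2r})$ arithmetic operations.

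The result depends on $\epsilon$ only through comparisons with $O(n^{2r})$ numbers $\pm(\mu(E)-\nu(F))$, where $\mu,\nu$ are targets of transitions and $E,F$ are subsets of their supports. Hence $d_I$ is $0$, $1$ or one of these numbers. Sort them and use binary search.
\end{proof}

\section{Games for Random Access Machines}

Deterministic time $2^\ell$ can be simulated in alternating space $O(\ell)$~\cite{CKS81}. To obtain an exact exponent, we need the hidden constant to be $1$. This section proves such a simulation. Memory that is read only once, and its implementation by online radix routing, are taken from~\cite{HKO23,Heath23}. We give a full proof because we need an additional property: the network can be traversed by changing a single address in place.

\begin{definition}[Tape game]
A \emph{tape game} $G$ has $s$ binary cells, initially zero, and a finite set of control states, one of which is initial. Each control state carries one of five instructions:
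\begin{itemize}
\item \emph{set}: write a given bit in a given cell and go to a given state;
\item \emph{test}: go to one of two given states, according to the content of a given cell;
\item \emph{exists}: Prover chooses one of two given states;
\item \emph{forall}: Refuter chooses one of two given states;
\item \emph{accept}.
\end{itemize}
Prover wins a play if it reaches \emph{accept}, and Refuter wins otherwise. We write $|G|$ for $s$ plus the number of control states.
\end{definition}

This is a finite reachability game, so one of the players has a positional winning strategy. A rejection is represented by a loop.

\begin{proposition}\label{p:game}
Let $L$ be a language decidable in time $2^\ell\,\poly(\ell)$ on words of length $\ell$. From such a word $w$ one can compute, in time $\poly(\ell)$, a tape game with $\ell+O(\log\ell)$ cells that Prover wins if and only if $w\in L$.
\end{proposition}

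We fix $L$ and $w$ for the rest of the section. ``Easily computed'' means computed in time $\poly(\ell)$, given $w$. Records and labels are strings of $\poly(\ell)$ bits.

\subsection{A computation as a walk without repetition}

\begin{lemma}\label{l:records}
There are $s=\ell+O(\log\ell)$, $m=2^{s-1}$, records $y_0,\dots,y_{m-1}$, and pairwise distinct addresses $a_t\in\{0,\dots,t\}\cup\{m+t\}$ for $0\leq t<m-1$, with the following properties. The record $y_0$ is easily computed, and $a_t$ is easily computed from $y_t$. The record $y_{t+1}$ is easily computed from $y_t$ and, when $a_t\leq t$, from $y_{a_t}$. The record $y_{m-1}$ says whether $w\in L$.
\end{lemma}

\begin{proof}
Represent the memory of the machine by a binary tree of depth $O(\ell)$ with the memory words at its leaves. A null pointer stands for a subtree that still has its initial content. Each record stores at most one tree node, and a pointer is the index of a record. A record also stores its own index, the registers, the program counter, the root pointer, and a buffer for one branch of the tree.

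To simulate a memory access, read the nodes of the relevant branch into the buffer, one per step. Then write an updated copy of the branch, from the leaf to the root, into the next records. Each new inner node points to the node just written and to its old child outside the branch. Every node that was read has now left the tree, so no record is read twice.

A step $t$ that reads nothing is given the dummy address $m+t$. Each instruction costs $O(\ell)$ steps. After the machine halts, we idle until step $m-1$.
\end{proof}

A \emph{node} is now a pair $(\tau,z)$, where the \emph{type} $\tau$ ranges over a set of size $\poly(\ell)$, and $z\in\{0,1\}^s$. We identify $z$ with an integer, most significant bit first. Two nodes $(\tau,z)$ and $(\tau',z')$ are \emph{adjacent} if $z$ and $z'$ differ in at most one bit, or if $z'=z\pm1$ modulo $2^s$.

\begin{lemma}\label{l:walk}
There is a finite sequence of pairwise distinct nodes $v_0,v_1,\dots$, with labels $\lambda_0,\lambda_1,\dots$, such that:
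\begin{enumerate}
\item The first node is $(\rec,0)$, and its label is easily computed.
\item The last node is $(\rec,m-1)$. Its label says whether $w\in L$, and names no next node.
\item Every other label $\lambda_j$ names the next node $v_{j+1}$ and a \emph{consulted} node $v_{j'}$ with $j'\leq j$. Both $v_j$ and $v_{j'}$ are adjacent to $v_{j+1}$, and $\lambda_{j+1}$ is easily computed from $\lambda_j$ and $\lambda_{j'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The label of $(\rec,t)$ will contain $y_t$. From this node the walk travels to address $a_t$ and back, and then moves to $(\rec,t+1)$.

\emph{The routes.} For $0\leq i\leq s$, define $\pi_i(t)\in\{0,1\}^s$ as follows. Its first $i$ bits are those of $a_t$. Its last $s-i$ bits give the number of $t'<t$ such that $a_{t'}$ begins with the same $i$ bits. This number fits because the addresses are distinct. Each $\pi_i$ is injective, $\pi_0(t)=t$, and $\pi_s(t)=a_t$.

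For $i<s$ and $0\leq h\leq s$, let $\pi_{i,h}(t)$ consist of the first $s-h$ bits of $\pi_i(t)$ and the last $h$ bits of $\pi_{i+1}(t)$. The route of $t$ visits $(\lst_i,\pi_i(t))$ for $i=0,\dots,s$. Between stages $i$ and $i+1$ it visits
\[
(\mov_{i,b,h},\ \pi_{i,h}(t)),\qquad h=0,\dots,s,
\]
where $b$ is bit number $i+1$ of $a_t$. Consecutive nodes of a route are adjacent.

\emph{The routes are disjoint.} This is clear for the types $\lst_i$. Suppose that the routes of $t<t'$ share a node of type $\mov_{i,b,h}$. The first $i$ bits of $\pi_{i,h}(t)$ are those of $a_t$, so $a_t$ and $a_{t'}$ have the same first $i+1$ bits. The difference $\pi_i(t')-\pi_i(t)$ counts the steps in $[t,t')$ whose addresses share the first $i$ of these bits, and likewise for $i+1$. Hence
\[
0<\pi_{i+1}(t')-\pi_{i+1}(t)\leq\pi_i(t')-\pi_i(t)<2^h,
\]
where the last inequality holds because $\pi_i(t)$ and $\pi_i(t')$ have the same first $s-h$ bits. But $\pi_{i+1}(t)$ and $\pi_{i+1}(t')$ have the same last $h$ bits, so their difference is a multiple of $2^h$. This is a contradiction.

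\emph{The labels.} Along the route of $t$, the label carries $y_t$ and the values $\pi_i(t)$ found so far. At $(\lst_i,\pi_i(t))$ with $i<s$ it also holds two counts. For $b=0,1$, it holds the number of $t'\leq t$ such that $a_{t'}$ begins with the first $i$ bits of $a_t$ followed by $b$. These counts determine $\pi_{i+1}(t)$. If the last $s-i$ bits of $\pi_i(t)$ are zero, the counts are immediate. Otherwise they are obtained by consulting $(\lst_i,\pi_i(t)-1)$, which was visited by the previous route with the same prefix.

On entering $(\lst_s,a_t)$, the walk consults $(\rec,a_t)$ if $a_t\leq t$, and computes $y_{t+1}$. It then retraces its route, using a second copy of all the route types. It arrives at $z=t$ and moves to $(\rec,t+1)$. Wherever no consulted node has been specified, it is the preceding node of the walk.
\end{proof}

\subsection{The game}

\begin{proof}[Proof of Proposition~\ref{p:game}]
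Give all labels the same length and let them begin with the bit $1$. A \emph{node claim} says: ``$(\tau,z)$ is on the walk, and bit $j$ of its label is $b$''. The game keeps $z$ on the tape and $(\tau,j,b)$ in the control state. It starts by writing $m-1$ on the tape, with the claim that the label of $(\rec,m-1)$ says $w\in L$.

A claim about $v_0$, recognised by reading the tape, is settled using $\lambda_0$. For a claim about another node $v=(\tau,z)$, Prover names two nodes $v'$ and $v''$ adjacent to $v$. He gives their types and the operations that produce their addresses from $z$. This takes $O(\log\ell)$ bits, which are kept in the control state.

For each such choice there is a Boolean circuit of size $\poly(\ell)$ whose inputs are $z$ and two labels $\lambda',\lambda''$. It outputs a check bit, equal to $1$ when $\lambda'$ names $v$ as the next node and $v''$ as the consulted node. It also outputs the next label, as computed from $\lambda'$ and $\lambda''$. Refuter chooses one of four claims:
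\begin{itemize}
\item $v'$ is on the walk and its label begins with $1$;
\item the same holds for $v''$;
\item the check bit is $1$;
\item bit $j$ of the output label is $b$.
\end{itemize}
For a claim about a gate, Prover gives values for its at most two inputs that imply the claim, and Refuter chooses one of them to continue with. Prover loses if there are no such values. Claims about constants and bits of $z$ are settled at once. A claim about a bit of $\lambda'$ or $\lambda''$ becomes a node claim about $v'$ or $v''$.

Passing to $v'$ or $v''$ requires at most a bit flip, an increment or a decrement of $z$, which is done in place. The control state always holds $O(\log\ell)$ bits, so the game can be built in time $\poly(\ell)$.

Prover wins from every true node claim, by induction along the walk. For the converse, use induction on the number of moves within which he can force a win. Since he wins the first two claims offered to Refuter, $v'$ and $v''$ are on the walk. Each has a unique label, because the walk has no repetition. By induction on the circuit, the two gate claims are true for these labels. So $v$ follows $v'$ on the walk, and its label has the claimed bit.
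\end{proof}

\section{Lower Bounds for the Distance between Composed PAs}

\subsection{From games to automata}

A family $F$ of maps $[k]\to[r]$ is \emph{$K$-covering} if every subset of $[k]$ with $K$ elements is mapped onto $[r]$ by some member of $F$. For example, the family of all maps is $r$-covering.

\begin{theorem}\label{t:reduction}
Let $G$ be a tape game with $s$ cells. Let $1\leq r\leq K\leq k$ and $M\geq1$ be integers, let $F$ be a $K$-covering family of maps $[k]\to[r]$, and let $p\in(0,1)$ be rational. Put
\[
(Y,N)=
\begin{cases}
\bigl(M\lceil k/(K-1)\rceil,\ M+k\bigr)&\text{if }K\geq2,\\
(Mk,\ k)&\text{if }K=1.
\end{cases}
\]
There is a $k$-system of deterministic PAs with $n\leq2^{s/(2r)}\,\poly(|G|,k,|F|,M)$ such that:
\begin{enumerate}
\item If Prover wins $G$, then $d\geq1-(1-p)^Y$.
\item If Refuter wins $G$, then $d\leq1-(1-p)^N$.
\end{enumerate}
It has four shared inputs, one private action per component, and at most two successors per transition. Its probabilities belong to a finite set that depends only on $p$ and $M$. It can be built in time $2^{s/(2r)}$ times a polynomial in $|G|,k,|F|,M$ and the bit length of $p$.
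\end{theorem}

The idea is as follows. The input describes plays of $G$, and each automaton checks one of $2r$ blocks of the tape. The automata $\cS_i$ and $\cT_i$ check different blocks, which accounts for the factor $2$ in the exponent. If Refuter wins $G$, every completed play must contain a lie. We want lies to limit the difference between $\cS_i$ and $\cT_i$, although one of them may see a lie without the other knowing. For this they share a counter $W$, determined by the input. The automaton $\cT_i$ initially follows the counter, while $\cS_i$ stays at zero. An automaton that sees a lie settles on the current count.

\paragraph{The automata.}
Let $\Sigma=\{0,1\}^2$, and write letters as $(e_0,e_1)$. Divide the cells into blocks $B_{b,\rho}$, for $b\in[r]$ and $\rho\in\{0,1\}$, each of size at most $\lceil s/(2r)\rceil$. Empty blocks are allowed.

Both automata of component $i$ run the program of Figure~\ref{f:program}. Besides control variables, they store a flag, a coin, a colour, the content of one block, a counter $W\in\{0,\dots,M\}$, and a cap $u\in\{0,\dots,M\}\cup\{\infty\}$. Initially $W=0$. The two automata differ only in the initial cap:
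\[
u=0\ \text{ in }\cS_i,\qquad u=\infty\ \text{ in }\cT_i.
\]
The \emph{role} $\rho$ of an automaton is $1$ if $u=\infty$, and $0$ otherwise. Its \emph{value} is $\val=\min(u,W)$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Procedure $\Draw(j)$}\\
Read a letter and ignore it. If $i=j$, toss a fair coin $\xi$ during this transition.\\
Read a letter $(e_0,e_1)$. If $i=j$ and $e_\rho\neq\xi$, raise the flag. Return $e_0\oplus e_1$.

\medskip
\textbf{Procedure $\Play(f,j)$}\\
Store the block $B_{f(i),\rho}$, filled with zeros. Follow the control of $G$ from its initial state:
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{set}: read a letter and ignore it; update the cell if it is in the stored block.
\item \emph{test}: read a letter and take branch $e_0$; raise the flag if the cell is in the stored block and its content is not $e_0$.
\item \emph{exists}: read a letter and take branch $e_0$.
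\item \emph{forall}: take the branch returned by $\Draw(j)$.
\item \emph{accept}: return.
\end{itemize}

\textbf{Main program.} Repeat the following \emph{phase} $M$ times.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Lower the flag.
\item For all $f\in F$ and $j\in[k]$, in a fixed order, call $\Play(f,j)$.
\item If $K=1$, component $i$ is \emph{selected}. Otherwise, for each $j\in[k]$, call $\Draw(j)$ exactly $K-2$ times. The sum of the results is the \emph{colour} of $j$; store it if $j=i$. Then read $K-2$ letters. Component $i$ is \emph{selected} if the sum of their first bits is its colour.
\item If $i$ is selected, increase $W$ by one. Then, if the flag is raised, set $u:=W$.
\end{enumerate}
\textbf{Last step.} Read a letter. Go to $\off$ with probability $(1-p)^{\val}$, and to $\on$ otherwise.
\end{minipage}}
\caption{The program of $\cS_i$ and $\cT_i$.}
\label{f:program}
\end{figure}

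The states are $\on$, $\off$, and the configurations of the program at a read instruction. The work between two reads forms one transition. Both $\on$ and $\off$ loop on all shared inputs. The state $\on$ also loops on the private action of component $i$, which is enabled nowhere else. The claims of Theorem~\ref{t:reduction} about size and form follow directly.

The control flow depends only on the letters read, so all $2k$ automata are always at the same point of the program. The counter $W$ is the same in $\cS_i$ and $\cT_i$; call it $W_i$. Roles are constant during a phase, and $\cS_i$ always has role $0$. A pair of states of $\cS_{[k]}$ and $\cT_{[k]}$ is \emph{final} if the automata are about to take the last step.

\begin{proof}[Proof of Theorem~\ref{t:reduction}, item 1]
Assume $d<1$, and let $R$ be a $d$-bisimulation relating the initial states. For a pair in $R$ and any letter, some pair of successors is again in $R$. This follows from the lifting condition applied to the support of the left distribution, which has mass $1>d$. We follow such pairs and choose each letter after seeing the current pair.

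In $\Draw(j)$, we take for $e_0$ the coin of $\cS_j$ and for $e_1$ the coin of $\cT_j$. In $\Play$, we report the true contents of the cells and follow Prover's winning strategy. Each call of $\Play$ then ends, whatever bits $\Draw$ returns. If $K\geq2$, we choose the letters in step 3 so as to select a most frequent colour among $0,\dots,K-2$.

No flag is ever raised, so the caps remain $0$ and $\infty$. Each phase selects at least $\lceil k/(K-1)\rceil$ components if $K\geq2$, and all of them if $K=1$. We therefore reach a final pair in $R$ in which $\cS_i$ has value $0$, $\cT_i$ has value $W_i$, and $\sum_iW_i\geq Y$.

On the next letter, the left system goes to $(\off,\dots,\off)$ with probability $1$. This state is not related to any state with an $\on$ coordinate, since it cannot match the private action. The lifting condition gives $1\leq(1-p)^{\sum_iW_i}+d\leq(1-p)^Y+d$.
\end{proof}

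\begin{proof}[Proof of Theorem~\ref{t:reduction}, item 2]
We describe a way to couple the coins of the two systems, for an arbitrary sequence of letters. Call component $i$ \emph{split} in a phase if $\cT_i$ has role $1$. Call it \emph{clean} as long as neither of its flags has been raised in that phase.

If $j$ is not split, we couple its two coins so that they are equal. Its two automata then have the same role, store the same blocks and see the same coins. Thus their flags agree throughout the phase.

If $j$ is split, we may \emph{request} a bit $b$ in a call of $\Draw(j)$. This means that we couple the two fair coins so that their exclusive or is $b$. If $j$ is still clean after the call, then $e_0$ and $e_1$ were the true coins, and the call returned $b$.

\emph{Step 2 of a phase.} During $\Play(f,j)$, keep track of the tape produced by the \emph{set} instructions executed so far. Suppose that $j$ is split. At each \emph{forall} instruction, request the move of Refuter's positional winning strategy, or an arbitrary move if the configuration is outside her winning region.

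Suppose that step 2 ends, and let $A$ be the set of components that are then split and clean. We claim that $|A|<K$. Otherwise there are $f\in F$ with $f(A)=[r]$, and some $j\in A$. Consider the call $\Play(f,j)$ of this phase. Every block $B_{b,\rho}$ was stored by an automaton of a component in $A$. That automaton raised no flag, so every test took the correct branch. Since $j$ stayed clean, every \emph{forall} instruction took the requested branch. The call was therefore a play of $G$ consistent with Refuter's winning strategy. Such a play never reaches \emph{accept}, yet the call returned. This proves the claim.

\emph{Step 3 of a phase.} If $K\geq2$, assign distinct colours in $\{0,\dots,K-2\}$ to the members of $A$, and request bits that add up to these colours. Other requests are arbitrary. A member of $A$ that stays clean receives its assigned colour. Hence, at the end of each phase,
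\begin{equation}\label{e:one}
\text{at most one selected component is split and clean, and none if $K=1$.}
\end{equation}

\emph{The values.} Let $\Delta_i=\val(\cT_i)-\val(\cS_i)$, which is initially $0$. A finite cap never exceeds the counter. So the value of an automaton is $u$ in role $0$, and $W_i$ in role $1$. Values change only in step 4, where there are three cases.
\begin{itemize}
\item Component $i$ is not split. Its flags agree, so $\Delta_i$ is unchanged or becomes $0$.
\item Component $i$ is split and $\cS_i$ has raised its flag. Both values become the new $W_i$, so $\Delta_i$ becomes $0$.
\item Component $i$ is split and $\cS_i$ has not raised its flag. The value of $\cS_i$ is unchanged, and that of $\cT_i$ goes from the old $W_i$ to the new one. So $\Delta_i$ grows by one if $i$ is selected, and is unchanged otherwise.
\end{itemize}
In the last case, if $i$ is not clean, then $\cT_i$ has raised its flag and $i$ is never split again. This happens at most once for each component, and accounts for at most $k$ increments. By~\eqref{e:one}, there are at most $M$ other increments, and none if $K=1$. Thus every final pair reached satisfies
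\[
\Delta_i\geq0\ \text{ for all }i,\qquad\sum_i\Delta_i\leq N.
\]

\emph{The bisimulation.} Let $R$ contain all pairs of states reached under this coupling, for any sequence of letters, up to and including the final pairs. Add the pairs $(o,o)$ for $o\in\{\on,\off\}^k$. These added pairs match each other's transitions exactly, and no other pair of $R$ enables a private action.

At a reached pair that is not final, fix a history that leads to it. For each letter, the coupling prescribed after this history is a weight function of mass $1$ on $R$.

At a final pair, let $v_i$ be the value of $\cS_i$. The last steps of $\cS_i$ and $\cT_i$ can be coupled so that they agree with probability
\[
1-(1-p)^{v_i}\bigl(1-(1-p)^{\Delta_i}\bigr)\ \geq\ (1-p)^{\Delta_i}.
\]
The product of these couplings puts mass at least $(1-p)^N$ on the pairs $(o,o)$. All these weight functions serve in both directions. Hence $R$ is an $\epsilon$-bisimulation for $\epsilon=1-(1-p)^N$.
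\end{proof}

\subsection{A fixed number of components}

We use the time hierarchy theorem of Cook and Reckhow~\cite{CR73} in the following weak form: some language is decidable in time $2^\ell\,\poly(\ell)$, but not in time $O(2^{(1-\gamma)\ell})$ for any $\gamma>0$. Their theorem applies to RAMs with logarithmic cost. These machines and word RAMs simulate each other with polylogarithmic overhead, which does not affect the statement.

\begin{theorem}\label{t:gap}
Fix $k\geq1$ and rationals $0<\alpha\leq\beta<1$. Let
\[
g=\left\lfloor\frac{\ln(1-\beta)}{\ln(1-\alpha)}\right\rfloor,\qquad r=\lceil k/g\rceil,
\]
and consider the following problem.\\
\textbf{Input:} A sparse $k$-system with $d\leq\alpha$ or $d>\beta$.
\textbf{Question:} Is $d\leq\alpha$?
\begin{enumerate}
\item The problem can be solved in time $n^{2r}\,\poly(\log n)$.
\item No deterministic algorithm solves it in time $O(n^{2r-\eta})$ for any $\eta>0$. This holds even for deterministic PAs with four shared inputs and one private action per component.
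\end{enumerate}
\end{theorem}

\begin{proof}
For 1, run Algorithm $\mathcal G$. If $d\leq\alpha$, then $\hat d\leq\alpha$. If $\hat d\leq\alpha$, then $d\leq1-(1-\alpha)^g\leq\beta$.

For 2, we apply Theorem~\ref{t:reduction} with $K=r$ and with all maps $[k]\to[r]$ as the family $F$. If $r\geq2$, then $k>g(r-1)$, so $\lceil k/(r-1)\rceil\geq g+1$ and $Y/N\geq(g+1)M/(M+k)$. If $r=1$, then $Y/N=M$. The quotient $\ln(1-\beta)/\ln(1-\alpha)$ is less than $g+1$, so in both cases we can fix $M$ such that $Y/N$ exceeds it. We can then fix a rational $p$ with
\[
\frac{-\ln(1-\beta)}{Y}<-\ln(1-p)<\frac{-\ln(1-\alpha)}{N}.
\]
This gives $1-(1-p)^Y>\beta$ and $1-(1-p)^N<\alpha$. The parameters $F$, $M$ and $p$ depend only on $k$, $\alpha$ and $\beta$.

Let $L$ be the language given by the hierarchy theorem, and let $w$ have length $\ell$. Proposition~\ref{p:game} and Theorem~\ref{t:reduction} produce, in time $2^{\ell/(2r)}\,\poly(\ell)$, a $k$-system with
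\[
n\leq2^{\ell/(2r)}\,\poly(\ell).
\]
Its probabilities come from a fixed finite set, so it is sparse after adding a constant number of unreachable states if necessary. We have $d>\beta$ if $w\in L$, and $d<\alpha$ otherwise.

Suppose that an algorithm runs in time $O(n^{2r-\eta})$, where we may assume $\eta\leq1$. It then decides $L$ in time $2^{(1-\eta/(2r))\ell}\,\poly(\ell)$, contrary to the choice of $L$.
\end{proof}

\begin{theorem}\label{t:factor}
Fix $k\geq1$ and a real $C\geq1$, and let $r=\lceil k/\lfloor C\rfloor\rceil$. On sparse $k$-systems, the factor $C$ can be achieved in time $n^{2r}\,\poly(\log n)$. No deterministic algorithm achieves it in time $O(n^{2r-\eta})$ for any $\eta>0$, even for deterministic PAs.
\end{theorem}

\begin{proof}
Let $g=\lfloor C\rfloor$. The upper bound is Proposition~\ref{p:algo}. For the lower bound, take a rational $C'$ with $C\leq C'<g+1$. For a sufficiently small rational $\alpha>0$, the number $\beta=C'\alpha$ satisfies
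\[
1-(1-\alpha)^g\leq\beta<1-(1-\alpha)^{g+1}.
\]
So $\alpha$ and $\beta$ give the same $g$ in Theorem~\ref{t:gap}. An estimate with $\hat d\leq d\leq C\hat d$ is at most $\alpha$ when $d\leq\alpha$, and exceeds $\alpha$ when $d>\beta$. It therefore solves the problem of that theorem.
\end{proof}

\subsection{An unbounded number of components}

Now let $k$ be part of the input. For each constant $r$, Algorithm $\mathcal G$ achieves the factor $\lceil k/r\rceil$ in polynomial time. Sparseness is not needed here, since each group can be handled by the algorithm of~\cite{TDZ11}. A factor linear in $k$ is the best possible.

\begin{corollary}
If $\liminf_{k\to\infty}C(k)/k=0$, then no deterministic polynomial-time algorithm achieves the factor $C(k)$ on all $k$-systems.
\end{corollary}

\begin{proof}
Suppose that the running time is bounded by a polynomial of degree $c$. Fix $k$ with $2k/C(k)>c+1$. For this $k$, the hard instances of Theorem~\ref{t:factor} have $O(n\log n)$ bits, so the algorithm solves them in time $O(n^{c+1})$. But their exponent is at least $2k/C(k)$.
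\end{proof}

Building the two products computes $d$ in exponential time. Even a coarse estimate is hard for that class.

\begin{theorem}
For every fixed $\eta\in(0,1)$, it is EXPTIME-hard to distinguish $d\leq k^{\eta-1}$ from $d>1/2$, given a $k$-system of deterministic PAs with $k^{\eta-1}\leq1/2$. Consequently, achieving the factor $k^{1-\eta}$ is EXPTIME-hard.
\end{theorem}

\begin{proof}
By padding and Proposition~\ref{p:game}, deciding the winner of a tape game is EXPTIME-hard. Fix an integer $c\geq3/\eta$. Given a game with $s$ cells, let $r$ be the least power of two that exceeds both $s$ and a sufficiently large constant. Put
\[
k=r^c,\qquad K=r^2,\qquad M=k,\qquad p=r^2/k^2.
\]
Identify $[r]$ with the field $\mathbb F_r$ and $[k]$ with $\mathbb F_r^c$. Let $F$ consist of the $r^{c+1}$ affine maps from $\mathbb F_r^c$ to $\mathbb F_r$.

The values of a random $f\in F$ are uniform and pairwise independent. Let $A\subseteq[k]$ have $r^2$ elements, and let $b\in[r]$. The number of $i\in A$ with $f(i)=b$ has mean $r$ and variance $r-1$. By Chebyshev's inequality, it is zero with probability less than $1/r$. So some $f\in F$ maps $A$ onto $[r]$, and $F$ is $K$-covering.

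The construction of Theorem~\ref{t:reduction} now takes polynomial time. If Prover wins, then $Y\geq1/p$ gives $d\geq1-e^{-1}>1/2$. If Refuter wins, then $d\leq Np=2r^2/k\leq r^3/k\leq k^{\eta-1}$.

For the last statement, apply the first with $\eta/2$ in place of $\eta$. The ratio between the two thresholds is then $k^{1-\eta/2}/2$, which exceeds $k^{1-\eta}$ for large $k$.
\end{proof}

\subsection{Comparison to other results on composed systems}\label{s:comparison}

Gebler and Tini~\cite{GT13} bound the expansion of $d$ under general process combinators. Gebler, Larsen and Tini~\cite{GLT16} give tight bounds of this kind for the Kantorovich distance. Tightness there means that no better bound follows from the distances of the components alone. Our lower bounds apply to every deterministic algorithm, whatever it computes from the components.

Equivalence checking for composed non-probabilistic systems is EXPTIME-hard~\cite{LS00,Sawa03}. For $k$-systems, in contrast, Proposition~\ref{p:comp} shows that $d=0$ exactly when every $d_{\{i\}}$ is zero. On sparse components this can be decided in quasi-linear time~\cite{GRV18}. The hardness therefore comes from allowing an error. Nor is it explained by the difficulty of handling product distributions. The total variation distance between two such distributions is \#P-hard to compute~\cite{BGM23}, but it has a deterministic fully polynomial approximation scheme~\cite{FLL24}.

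Dividing a tape among automata that read the same word goes back to Kozen~\cite{Kozen77}. Games and the hierarchy theorem give unconditional bounds $n^{\Omega(k)}$ in~\cite{AIK84,Berkholz13}. Groote and Martens~\cite{GM24} obtain the exact exponent $2$ for simulation, assuming the Strong Exponential Time Hypothesis. These results concern exact decision problems. Our procedure $\Draw$ uses a coupling to make a choice for the defending player. This idea appears in the hardness proofs of Chen, van Breugel and Worrell~\cite{CBW12}, and is a probabilistic counterpart of Defender's forcing~\cite{JS08}. Steering many automata to a target with one input is also the theme of population control~\cite{BDGGG19}. What Theorem~\ref{t:reduction} adds is the use of capped counters and colour selection, which brings the gap up to the loss in Proposition~\ref{p:comp}.

The lower bounds extend to some other distances. Since the hard instances are deterministic, they apply to the a priori $\epsilon$-bisimulation of~\cite{TDZ11}, and to the variant with combined transitions.

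They also apply to the undiscounted Kantorovich distance $d_{\mathrm K}$, because both items of Theorem~\ref{t:reduction} hold for it. On our instances, $d_{\mathrm K}$ is the least function that equals $1$ on pairs with different enabled actions, and otherwise equals the maximum over actions of its least expectation under a coupling. For item 1, every pair has, for each letter, a pair of successors at no greater distance. We follow those pairs in place of the pairs of $R$. For item 2, take the function equal to $0$ on the pairs $(o,o)$, to $1-(1-p)^N$ on the rest of $R$, and to $1$ elsewhere. The couplings in the proof show that it is a pre-fixed point, so it bounds $d_{\mathrm K}$. We do not claim a matching upper bound for $d_{\mathrm K}$.

\section{Examples}

For sparse systems with $k=12$ components, Theorem~\ref{t:factor} gives the following optimal exponents.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|}\hline
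factor $C$&$[1,2)$&$[2,3)$&$[3,4)$&$[4,6)$&$[6,12)$&$[12,\infty)$\\\hline
exponent of $n$&$24$&$12$&$8$&$6$&$4$&$2$\\\hline
\end{tabular}
\end{center}
The exponent never falls below $2$. Even for $k=1$, no constant factor can be achieved deterministically in time $O(n^{2-\eta})$, although $d=0$ can be tested in quasi-linear time.

A wide additive gap does not remove the state explosion either. For $\alpha=0.1$ and $\beta=0.9$ we have $g=21$. Separating these two distances thus has exponent $2\lceil k/21\rceil$, which is still linear in $k$.

\section{Conclusion}

We determined the deterministic time exponent for approximating the $\epsilon$-bisimulation distance between sparse, input-enabled composed PAs, for every fixed number of components and every constant factor. The optimum is reached by combining exact computation with non-expansiveness, the two tools provided in~\cite{TDZ11}. When the number of components is unbounded, the best factor achievable in deterministic polynomial time is linear in that number.

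Our proof uses several shared inputs, a deterministic hierarchy theorem, and plays of unbounded length. Further work includes finding the corresponding exponents for Markov chains with a single shared action, for randomised algorithms, and for discounted distances.

\begin{thebibliography}{99}\small

\bibitem{AIK84} A.~Adachi, S.~Iwata \& T.~Kasai (1984): \emph{Some combinatorial game problems require $\Omega(n^k)$ time}. J. ACM 31(2).

\bibitem{Berkholz13} C.~Berkholz (2013): \emph{Lower bounds for existential pebble games and $k$-consistency tests}. Logical Methods in Computer Science 9(4).

\bibitem{BDGGG19} N.~Bertrand, M.~Dewaskar, B.~Genest, H.~Gimbert \& A.~A.~Godbole (2019): \emph{Controlling a population}. Logical Methods in Computer Science 15(3).

\bibitem{BGM23} A.~Bhattacharyya, S.~Gayen, K.~S.~Meel, D.~Myrisiotis, A.~Pavan \& N.~V.~Vinodchandran (2023): \emph{On approximating total variation distance}. In: IJCAI 2023.

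\bibitem{CKS81} A.~K.~Chandra, D.~Kozen \& L.~J.~Stockmeyer (1981): \emph{Alternation}. J. ACM 28(1).

\bibitem{CBW12} D.~Chen, F.~van Breugel \& J.~Worrell (2012): \emph{On the complexity of computing probabilistic bisimilarity}. In: FoSSaCS 2012.

\bibitem{CR73} S.~A.~Cook \& R.~A.~Reckhow (1973): \emph{Time bounded random access machines}. J. Comput. Syst. Sci. 7(4).

\bibitem{DLT08} J.~Desharnais, F.~Laviolette \& M.~Tracol (2008): \emph{Approximate analysis of probabilistic processes: logic, simulation and games}. In: QEST 2008.

\bibitem{FLL24} W.~Feng, L.~Liu \& T.~Liu (2024): \emph{On deterministically approximating total variation distance}. In: SODA 2024.

\bibitem{GLT16} D.~Gebler, K.~G.~Larsen \& S.~Tini (2016): \emph{Compositional bisimulation metric reasoning with probabilistic process calculi}. arXiv:1610.06162.

\bibitem{GT13} D.~Gebler \& S.~Tini (2013): \emph{Compositionality of approximate bisimulation for probabilistic systems}. arXiv:1307.7442.

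\bibitem{GM24} J.~F.~Groote \& J.~Martens (2024): \emph{A quadratic lower bound for simulation}. arXiv:2411.14067.

\bibitem{GRV18} J.~F.~Groote, J.~Rivera Verduzco \& E.~P.~de Vink (2018): \emph{An efficient algorithm to determine probabilistic bisimulation}. Algorithms 11(9).

\bibitem{Heath23} D.~Heath (2023): \emph{Parallel RAM from cyclic circuits}. arXiv:2309.05133.

\bibitem{HKO23} D.~Heath, V.~Kolesnikov \& R.~Ostrovsky (2023): \emph{Tri-state circuits: a circuit model that captures RAM}. In: CRYPTO 2023.

\bibitem{JS08} P.~Jan\v{c}ar \& J.~Srba (2008): \emph{Undecidability of bisimilarity by Defender's forcing}. J. ACM 55(1).

\bibitem{Kozen77} D.~Kozen (1977): \emph{Lower bounds for natural proof systems}. In: FOCS 1977.

\bibitem{LS00} F.~Laroussinie \& Ph.~Schnoebelen (2000): \emph{The state explosion problem from trace to bisimulation equivalence}. In: FoSSaCS 2000.

\bibitem{Sawa03} Z.~Sawa (2003): \emph{Equivalence checking of non-flat systems is EXPTIME-hard}. In: CONCUR 2003.

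\bibitem{SL94} R.~Segala \& N.~Lynch (1994): \emph{Probabilistic simulations for probabilistic processes}. In: CONCUR 1994.

\bibitem{TDZ11} M.~Tracol, J.~Desharnais \& A.~Zhioua (2011): \emph{Computing distances between probabilistic automata}. In: QAPL 2011. arXiv:1107.1206.

\end{thebibliography}
\end{document}
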